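# A Single Inequality for the Back-Elimination Construction of Deterministic Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing calls for sensing matrices with small coherence. Qi, He, Hung and Chien (2024) build such matrices by deleting rows of a Walsh Hadamard matrix of order $p=2^m$, using either a sequential rule or a weighted average rule. They control the coherence through lower bounds on the minimum distance of a binary code, which they prove by three separate arguments. We derive these bounds from one inequality with a one-paragraph proof. The two rules belong to a single family with a parameter $L$: the weighted rule is the case $L=1.5p$, and the sequential rule is the case of large $L$. Our weighted rule counts codewords of weight zero, which the published rule omits. The bounds also hold for the published rule, except in one boundary case, for which we give a counterexample.

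**Keywords:** back-elimination, coding theory, coherence, compressed sensing, Hadamard matrix, potential function

## 1. Introduction

Choosing a sensing matrix is a problem in the design of experiments, since a few measurements must be selected from many candidates. Qi et al. (2024) take the candidates to be the rows of a Walsh Hadamard matrix and discard them one at a time. Their main theoretical result is that this back-elimination keeps the minimum distance of an associated code large. Its strongest form is their Theorem 9 with Corollary 10, for the weighted average rule. Their Theorems 3, 6 and 8 treat the sequential rule, and their Theorem 2 converts distance into coherence. This work gives a shorter, self-contained proof of these results.

Two lines of earlier work are relevant. The first links nearly orthogonal sign vectors, small-bias sets and linear codes (Naor and Naor, 1993; Alon et al., 1992; Bandeira et al., 2016, Proposition 4.3). Our Theorem 1 is an instance of this standard correspondence. The second makes greedy choices that control a weighted sum. This method goes back to Erdős and Selfridge (1973), and Porat and Rothschild (2011) used it to construct codes. Qi et al. (2024) apply it in the proof of their Theorem 9, which is the closest earlier argument to ours. We take our weights and the averaging principle from that proof.

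Sequential criteria have a history of their own. Minimum aberration (Fries and Hunter, 1980) is one example, and its relation to weighted sums is known in design theory (Hickernell and Liu, 2002). Han et al. (2026) puncture Reed-Muller codes by a similar sequential rule.

Our simplification is to leave a parameter in the weights free and to allow any starting set. The sequential rule then needs no averaging argument of its own, and Theorems 6 and 9 of Qi et al. (2024) become two cases of one inequality. Their full rank theorem reduces to a dimension count, and their linear bound reduces to a change of variable.

## 2. Compressed Sensing

A sparse signal $x\in\mathbb R^p$ is to be recovered from $y=Ax$, where $A$ has $n<p$ rows and nonzero columns $a_1,\ldots,a_p$. The coherence of $A$ is

$$\mu(A)=\max_{i\ne j}\frac{|a_i^\top a_j|}{\|a_i\|_2\|a_j\|_2}.$$

Every $s$-sparse signal can be recovered when $\mu(A)<1/(2s-1)$ (Eldar and Kutyniok, 2012). This fact motivates the criterion and is not used below.

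## 3. The Proposed Approach

We describe a choice of rows as a set of points and then place both algorithms in one family. All proofs are in Appendix A.

### 3.1 Walsh Hadamard Matrix and Affine Hyperplanes

Let $p=2^m$ with $m\ge1$, and let $V=\mathbb F_2^m$. The Walsh Hadamard matrix has entry $(-1)^{u\cdot x}$ in row $x\in V$ and column $u\in V$. For a nonempty set $S\subseteq V$ of $n$ points, let $H(S)$ consist of the rows in $S$. Let $C(S)$ be the $2p\times n$ binary matrix with rows

$$(u\cdot x+\varepsilon)_{x\in S},\qquad (u,\varepsilon)\in V\times\mathbb F_2 .$$

These are the matrices $H_{n,p}$ and $C_{2p,n}$ of Qi et al. (2024). Rows are counted with multiplicity. The minimum distance of $C(S)$ is the least Hamming distance between rows with different labels, and $C(S)$ has full rank if its rows are distinct.

The space $V$ has $2p-2$ affine hyperplanes. Each has $p/2$ points, and the complement of each is again a hyperplane. We call $|S\cap P|$ the *weight* of the hyperplane $P$ in $S$, and put

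$$d(S)=\min_P|S\cap P|.$$

Thus $d(V)=p/2$ and $d(S)\le |S|/2$. Deleting a point lowers $d(S)$ by zero or one.

**Theorem 1** *For every nonempty $S\subseteq V$ with $n$ points, $C(S)$ is a linear code with minimum distance $d(S)$, and*

$$\mu(H(S))=1-\frac{2d(S)}{n}.$$

*If $\mu(H(S))<1$, then $C(S)$ has full rank and $d(S)$ is its minimum nonzero weight.*

This contains Theorem 2 of Qi et al. (2024).

### 3.2 Back-Elimination Algorithm

Let $A_i(S)$ be the number of hyperplanes of weight $i$ in $S$, and write $S-x$ for $S\setminus\{x\}$. For $L>0$, define a decreasing sequence and a score by

$$b_0=1,\qquad b_{i-1}=\Big(1+\frac Li\Big)b_i\quad(i\ge1),\qquad \Phi(S)=\sum_P b_{|S\cap P|}=\sum_{i\ge0}b_iA_i(S).$$

We call the deletion of $x$ from $S$ *$L$-greedy* if $x$ minimizes $\Phi(S-x)$.

> **Algorithm 1. Sequential Back-Elimination**
>
> Set $S=V$. While $|S|>n$, delete a point $x$ for which $(A_0(S-x),A_1(S-x),\ldots)$ is lexicographically smallest. Output $H(S)$.

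> **Algorithm 2. Weighted Average Back-Elimination**
>
> Set $S=V$ and $L=1.5p$. While $|S|>n$, make an $L$-greedy deletion. Output $H(S)$.

Ties may be broken in any way. Three remarks relate these rules to those in Qi et al. (2024). First, their counts include the two constant rows of $C(S-x)$ and their $b_i$ are a constant multiple of ours, neither of which affects the choice of $x$. Second, their Algorithm 1 compares only the indices from $d(S)-1$ to $|S|-d(S)$, but no hyperplane has weight outside this range in $S-x$. Third, their Algorithm 2 omits the term $i=0$ from the score. Appendix B treats that version.

**Lemma 2** *Every deletion made by the rule of Algorithm 1 is $L$-greedy for all $L\ge 2p^2$.*

## 4. Theoretical Analysis

The following inequality is our main theorem. Empty products equal one.

**Theorem 3** *Let $L>0$. Suppose that $L$-greedy deletions reduce a set $S\subseteq V$ of $N$ points to a set $T$ of $n\ge1$ points. Then*

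$$\prod_{i=d(T)+1}^{d(S)}\Big(1+\frac Li\Big)<\frac{\Phi(S)}{b_{d(S)}}\prod_{i=n+1}^{N}\Big(1+\frac Li\Big).\tag{1}$$

The left side has one factor for each unit of distance lost, and the product on the right has one factor for each deletion. Letting $L\to\infty$ gives Theorem 6 of Qi et al. (2024), with fewer restrictions on the parameters.

**Corollary 4** *Let $S\subseteq V$ have $N$ points, and put $d=d(S)$ and $a=A_d(S)$. Let $t$ be an integer with $0\le t<d$, and let $T$ result from $t+1$ deletions by the rule of Algorithm 1. If*

$$a<\prod_{i=0}^t\frac{N-i}{d-i},\tag{2}$$

*then $d(T)\ge d-t$.*

The case $d=1$, $t=0$ yields their Theorem 3.

**Corollary 5** *The $n$-point sets $S_n$ produced by Algorithm 1 give full rank codes for $m+1\le n\le p$, and $d(S_{m+1})=1$.*

The average loss of distance per deletion over this range is therefore $(p/2-1)/(p-m-1)$ for $m\ge2$. It tends to $1/2$, which is their Corollary 4. The next result contains their Corollary 7 and Theorem 8, with the misprinted indices in the latter corrected.

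**Corollary 6** *(i) If $N<p$, Corollary 4 remains true with $p-1$ in place of $a$ in (2).*

*(ii) For nonnegative integers $t_1,\ldots,t_z$, put $N_y=p-1-\sum_{j\le y}(t_j+1)$ and $D_y=p/2-1-\sum_{j\le y}t_j$. Suppose that for $1\le y\le z$ the denominators below are positive and*

$$p-1<\prod_{i=0}^{t_y}\frac{N_{y-1}-i}{D_{y-1}-i}.$$

*Then Algorithm 1 gives $d(S_{N_z})\ge D_z$.*

Taking instead $S=V$ and $L=1.5p$ in (1) gives their Theorem 9 and Corollary 10.

**Corollary 7** *Let $S_n$ be the $n$-point set produced by Algorithm 2. If $t\ge0$ is an integer and*

$$\prod_{i=t+1}^{p/2}\Big(1+\frac{1.5p}{i}\Big)\ge(2p-2)\prod_{i=n+1}^{p}\Big(1+\frac{1.5p}{i}\Big),\tag{3}$$

*then $d(S_n)\ge t+1$.*

**Corollary 8** *For $1\le n\le p$, the set $S_n$ produced by Algorithm 2 satisfies*

$$d(S_n)\ge\frac p2-\frac{2(p-n)}3-\frac{m+1}2 .$$

By Theorem 1, the last bound says that $\mu(H(S_n))\le\{(p-n)/3+m+1\}/n$.

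## 5. Comparison with Existing Proofs

The only earlier proofs of the distance bounds that we know are those of Qi et al. (2024). They use a structural argument for the rank, an iterated column count for Algorithm 1, and a weighted double sum for Algorithm 2. Table 1 shows what replaces each step.

| Their result | Their proof | Proof here |
|---|---|---|
| Theorem 3 | Show that the weight-one rows at the last full rank step form a permutation matrix, then apply a separate pigeonhole argument | At most $m+1$ words have weight one |
| Theorem 6 | Prove a counting lemma and iterate it | Let $L\to\infty$ in (1) |
| Theorem 9 | Expand a double sum over columns and weight classes, then rearrange products | Put $S=V$ and $L=1.5p$ in (1) |
| Corollary 10 | Use three logarithmic inequalities for each block of three deletions, a fourth for the factor $2p-2$, and a rounding step | Change variables in one integral |

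Table 1: The two sets of proofs

For Theorem 9 taken alone, the averaging principle is unchanged, and we only replace the expansion by a direct count. The larger saving is that this count is now the only averaging step needed for either algorithm. The elementary inequality (4) in the proof of Corollary 8 is also due to Qi et al. (2024).

## 6. Discussion

We obtained the distance guarantees for both back-elimination rules from inequality (1). Its proof uses no property of hyperplanes, so it applies to greedy deletion in any finite family of at least two sets.

We have not improved the numerical bounds. In particular, Corollary 8 says nothing for $n\le p/4$, although the coherence reported by Qi et al. (2024) is still small at many such values of $n$. Explaining that performance is a natural problem for future work.

## Appendix A. Proofs

**Proof of Theorem 1** The rows of $C(S)$ depend linearly on their labels. The two rows with $u=0$ are constant. The others are the indicator vectors of the sets $S\cap P$, one for each hyperplane $P$. Hence $d(S)$ is the least weight of a row with a nonzero label, which by linearity is the minimum distance. If $d(S)\ge1$, the rows are distinct and $d(S)$ is the minimum nonzero weight.

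Columns $u\ne v$ of $H(S)$ disagree exactly on $S\cap P$, where $P=\{x:(u+v)\cdot x=1\}$. Their inner product is $n-2|S\cap P|$, and replacing $P$ by its complement changes the sign. Every complementary pair of hyperplanes arises in this way, so

$$n\mu(H(S))=\max_P\,(n-2|S\cap P|)=n-2d(S).$$

In particular, $\mu(H(S))<1$ implies $d(S)\ge1$. ∎

**Proof of Lemma 2** Suppose the rule deletes $x$, and let $y$ be another candidate. If $S-x$ and $S-y$ have the same counts $A_i$, their scores are equal. Otherwise $A_i(S-x)<A_i(S-y)$ at the first index $i<p$ where the counts differ. Then

$$\Phi(S-y)-\Phi(S-x)\ge b_i-(2p-2)b_{i+1}>0,$$

because $b_i/b_{i+1}=1+L/(i+1)>2p$. ∎

**Proof of Theorem 3** Let $R$ be the current set, with $k$ points. Let each hyperplane of weight $w\ge1$ in $R$ share the amount $b_w$ equally among its $w$ points in $R$. At most $\Phi(R)$ is handed out, so some point $x$ receives at most $\Phi(R)/k$. Deleting $x$ raises the term of each hyperplane through $x$ by $b_{w-1}-b_w=Lb_w/w$, which is $L$ times the share that it gave to $x$. Hence $\Phi(R-x)\le(1+L/k)\Phi(R)$, and an $L$-greedy deletion does at least as well. Therefore

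$$b_{d(T)}<\Phi(T)\le\Phi(S)\prod_{k=n+1}^N\Big(1+\frac Lk\Big),$$

where the first inequality holds because $b_{d(T)}$ is one of at least two positive terms of $\Phi(T)$. Dividing by $b_{d(S)}$ gives (1). ∎

**Proof of Corollary 4** If the conclusion fails, then $d(T)=d-t-1$. By Lemma 2, inequality (1) holds for this same pair $S,T$ and every $L\ge2p^2$, so

$$\prod_{i=0}^t\frac{1+L/(d-i)}{1+L/(N-i)}<\frac{\Phi(S)}{b_d}.$$

As $L\to\infty$, the left side tends to the product in (2). The right side tends to $a$, since $b_i/b_d\to0$ for $i>d$. This contradicts (2). ∎

**Proof of Corollary 5** We start from $d(V)\ge1$. Suppose that $n>m+1$ and $d(S_n)=1$. The rows of weight one are distinct unit vectors in a space of dimension $m+1$, so $A_1(S_n)\le m+1<n$. Corollary 4 with $t=0$ gives $d(S_{n-1})\ge1$. Thus the distance stays positive down to $n=m+1$. At that size the $2^{m+1}$ distinct rows fill $\mathbb F_2^{m+1}$, so the distance is one. ∎

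**Proof of Corollary 6** (i) When $N<p$, the $p$ columns of $H(S)$ cannot be pairwise orthogonal, so $d<N/2$ by Theorem 1. Each of the $p-1$ complementary pairs then has at most one hyperplane of weight $d$. Hence $a\le p-1$.

(ii) We have $d(S_{N_0})\ge D_0$. Assume that $d(S_{N_{y-1}})\ge D_{y-1}$. If equality holds, part (i) gives $d(S_{N_y})\ge D_y$. Otherwise the same bound follows because $t_y+1$ deletions lose at most $t_y+1$ units of distance. ∎

**Proof of Corollary 7** Every hyperplane has weight $p/2$ in $V$, so $\Phi(V)/b_{p/2}=2p-2$. With $S=V$ and $L=1.5p$, the right side of (1) is the right side of (3). If $d(S_n)\le t$, the left side of (1) is at least the left side of (3), which is a contradiction. ∎

**Proof of Corollary 8** Put $d=d(S_n)$ and $c=p/2-2(p-n)/3$. We must show that $c-d\le(m+1)/2$, so we may assume that $c>d+1$. The function $\ell(y)=\log_4(1+1.5p/y)$ is decreasing, and $\ell(p/2)=1$. For $0\le s<p/4$,

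$$\Big(\frac{2.5p-3s}{p-3s}\Big)^3\le16\Big(\frac{p-s}{p-3s}\Big)^3\le16\Big(\frac{p-s}{p-4s}\Big)^2.\tag{4}$$

The first step uses $2.5p-3s\le2.5(p-s)$ and $2.5^3<16$. The second is the arithmetic-geometric mean inequality for $p-s$, $p-4s$ and $p-4s$. Inequality (4) says that $3\ell(p-3s)\le2\ell(p/2-2s)$. Integrating over $0\le s\le(p-n)/3$, which is allowed since $c>0$, gives $\int_n^p\ell\le\int_c^{p/2}\ell$.

Now take logarithms in (1) with $S=V$ and $L=1.5p$, and compare sums with integrals:

$$1+\int_{d+1}^{p/2}\ell\;\le\sum_{i=d+1}^{p/2}\ell(i)\;<\;\frac{m+1}2+\sum_{i=n+1}^p\ell(i)\;\le\;\frac{m+1}2+\int_c^{p/2}\ell .$$

Hence

$$1+\int_{d+1}^{c}\ell<\frac{m+1}2.\tag{5}$$

Since $\ell\ge1$ on $(0,p/2]$, the left side of (5) is at least $c-d$. ∎

## Appendix B. The Weight-Zero Term in Algorithm 2

Call Algorithm 2 with the term $i=0$ omitted the *published rule*. We show that it satisfies Corollary 7 for every $t\ge1$ and Corollary 8 in full. We also show that it can violate Corollary 7 at $t=0$, so that case of Theorem 9 of Qi et al. (2024) needs the omitted term.

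While $d(S)\ge2$, no set $S-x$ has a hyperplane of weight zero. A run of the published rule therefore coincides with a run of Algorithm 2 until the distance first reaches one. Every guarantee $d(S_n)\ge r$ with $r\ge2$ thus carries over. This proves Corollary 7 for $t\ge1$. It also proves Corollary 8 unless the right side $\beta$ of that bound lies in $(0,1]$.

Suppose that $0<\beta\le1$. We need $d(S_n)\ge1$. If $m\le3$, then $\beta>0$ forces $p-n<p/2$, and $d(S_n)\ge p/2-(p-n)\ge1$. If $m\ge4$, then $n<p$, and it suffices to prove $d(S_{n+1})\ge2$ for Algorithm 2. Assume otherwise and apply (5) at size $n+1$, where

$$c=\beta+\frac23+\frac{m+1}2>3.$$

On $[2,3]$ we have $\ell\ge\log_49>3/2$. The left side of (5) is therefore at least $1+(c-2)+1/2>(m+1)/2$, a contradiction.

For the counterexample, take $p=8$, $n=4$ and $t=0$. Condition (3) reads $1820\ge969$. The first three deleted points lie in a plane, so the remaining set is $Q\cup\{y\}$, where $Q$ is a plane and $y\notin Q$. Deleting $y$ has published score $12b_2+2b_4<14b_2$. Deleting a point of $Q$ leaves four affinely independent points, with score at least $4b_1=28b_2$. The published rule thus deletes $y$, and $d(S_4)=d(Q)=0$.
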